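\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf A Short Proof of the Regret Bounds for\\
Online Learning of Nonlinear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhang and Zhang on online
prediction for nonlinear stochastic systems. The theorem states that, with no
excitation condition, a projected Newton-type algorithm has regret $o(T)$
almost surely, and $O(\log T)$ when the output is bounded. The original proof
passes through a sharp Lai--Wei type estimate with four noise sums. We show
that this estimate can be bypassed. It is enough to bound the innovation by
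its running maximum, which leaves a single noise sum. The argument also covers
an explicit step size in place of the original implicit one, and a few more
lines recover the bound on the parameter error. The only limit theorem used in
these proofs is the martingale convergence theorem.
\end{abstract}

\section{INTRODUCTION}

A system that runs in closed loop has to be learned from one trajectory, whose
samples are dependent and may excite only a few parameter directions. We study
how well the output can still be predicted for systems of the form
\begin{equation}\label{sys}
y_{t+1}=h(\theta^{*},y_{t},u_{t})+w_{t+1},\qquad t\geq 0,
\end{equation}
with observed state $y_t$, input $u_t$, noise $w_{t+1}$ and unknown parameter
$\theta^*$.

For linear models, Lai and Wei \cite{lw} and Guo \cite{guo} analyzed least
squares without persistent excitation. For nonlinear models, Lai and Zhu
\cite{lz} obtained logarithmic regret under such an excitation condition.
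Zhang and Zhang \cite{zz} dispensed with it for a class of nonconvex losses.
Their main theorem gives regret $o(T)$ for a projected Newton-type algorithm,
and $O(\log T)$ for bounded outputs. Later papers treat a gradient algorithm
\cite{liu}, weighted least squares \cite{zwz} and nonlinear least squares
\cite{li}. These are different estimators, and the bounds obtained for them
grow faster than $\log T$.

The proof in \cite{zz} follows the Lai--Wei scheme. The squared innovation in
the Lyapunov recursion is expanded into prediction error and noise. One of the
resulting terms is absorbed by means of an implicitly defined step size. Four
noise sums remain, three of them martingales, and they are estimated
separately with lemmas from \cite{lw,cg}. This gives a weighted regret bound.
For the passage from that bound to $o(T)$, the reader is referred to another
paper.

Our observation is that the squared innovation need not be expanded. Replacing
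it by its running maximum loses a factor, but the loss is harmless in both
parts of the theorem. The factor is a power of $T$ smaller than one in
general, and it is bounded when the output is bounded.

The tools themselves are known. The quadratic Lyapunov function and the moment
bound on the state are those of \cite{zz}, and the determinant estimate goes
back to \cite{lw}. Bounds of the form ``largest squared error times a
log-determinant'' come from online regression \cite{aw}, and our one-step
inequality is that of the online Newton step \cite{hak}. Such pathwise bounds
have been combined with a martingale estimate in bandit problems
\cite{aps,jun}, and have been applied to linearly parameterized dynamics
\cite{ghai,bts}. With these tools we obtain the following.
\begin{itemize}
\item Both regret bounds of \cite{zz} follow from one inequality with a single
noise sum, which is controlled by conditional variances alone. The passage to
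$o(T)$ and the martingale lemma are proved in full.
\item The cancellation produced by the implicit step size plays no role in
these bounds. They also hold for an explicit step size.
\item The parameter error bound of \cite{zz} follows from the same inequality,
with no loss in the rate.
\end{itemize}

\section{PROBLEM FORMULATION}

{\bf Notations.} The Euclidean norm and its operator norm are written
$\|\cdot\|$, and $\lambda_{\min}$ is the smallest eigenvalue. We fix a
filtration $\{\mathcal F_t\}$ and put $\E_t=\E[\,\cdot\mid\mathcal F_t]$. A
sum without limits runs over $1\le t\le T$. The letter $C$ and the constants
in $O(\cdot)$ are finite and may depend on the sample path, but not on $t$ or
$T$.

In \eqref{sys}, $\theta^*\in\mathbb R^p$, and $y_t\in\mathbb R^n$ and
$u_t\in\mathbb R^m$ are $\mathcal F_t$-measurable. Write
$h_t(\theta)=h(\theta,y_t,u_t)$, and let
$\nabla h_t(\theta)\in\mathbb R^{n\times p}$ be its Jacobian. The loss, and
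the regret of a sequence of estimates $\hat\theta_t$, are
\[
\ell_t(\theta)=\tfrac12\|h_t(\theta^*)-h_t(\theta)\|^2,\qquad
R_T=\sum_{t=0}^{T-1}2\ell_t(\hat\theta_t).
\]
We work under the four assumptions of \cite{zz}.

\begin{assumption}[Parameter]\label{a1}
For a known $D>0$, $\theta^*$ lies in $\Theta=\{\theta:\|\theta\|\le D\}$.
\end{assumption}

\begin{assumption}[Noise]\label{a2}
We have $\E_tw_{t+1}=0$, and $\sup_t\E_t\|w_{t+1}\|^{\nu}<\infty$ a.s.\ for
some $\nu>2$.
\end{assumption}

\begin{assumption}[Closed loop]\label{a3}
The input is $u_t=\pi(y_t)+\epsilon_t$, with $\pi$ Lipschitz and
$\{\epsilon_t\}$ bounded. For some $\rho\in(0,1)$ and some norm $\|\cdot\|_*$
on $\mathbb R^n$, we have $\|h_t(\theta^*)\|_*\le\rho\|y_t\|_*$ for all $t$.
\end{assumption}

\begin{assumption}[Loss]\label{a4}
The Jacobian $\nabla_\theta h(\theta,y,u)$ is continuous in $\theta$, and is
Lipschitz in $(y,u)$ uniformly over $\theta\in\Theta$. There are $\beta\ge1$
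and a nonincreasing function $\alpha>0$ such that, with
$\alpha_t=\alpha(\|y_t\|+\|u_t\|+D)$, all $t$ and all $\theta\in\Theta$
satisfy
\begin{equation}\label{loss}
\begin{aligned}
\alpha_t\|\nabla h_t(\theta)(\theta-\theta^*)\|^2
 &\le\langle\theta-\theta^*,\nabla\ell_t(\theta)\rangle,\\
\|h_t(\theta^*)-h_t(\theta)\|^2
 &\le\beta\langle\theta-\theta^*,\nabla\ell_t(\theta)\rangle.
\end{aligned}
\end{equation}
\end{assumption}

\begin{remark}\label{conv}
We use \eqref{loss} only at $\theta=\hat\theta_t$, where it is exactly the
pair of inequalities (33)--(34) on which the proof in \cite{zz} rests. Three
conventions of that proof have been made explicit. The gradient is that of
\emph{half} the squared error, as in \cite[(32)]{zz}. The constant $\alpha_t$
is valid at the current estimate, which may be any point of $\Theta$. The
function $\alpha$ is nonincreasing, as used for \cite[(54)]{zz}.

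These conventions exclude no system. If the assumption as printed in \cite{zz}
holds with $\alpha^0$ and $\beta^0$, then Assumption \ref{a4} holds with
$\beta=2\beta^0$ and
$\alpha(r)=\frac12\min\{\alpha^0(k):k=1,\dots,\lceil r+D\rceil\}$. They do
affect the constants supplied to the algorithm, and some adjustment of the
printed constants is unavoidable. Appendix B shows that without the factor
$\frac12$ both logarithmic bounds below are false, although $R_T=o(T)$ remains
true.
\end{remark}

\section{MAIN RESULTS}

We first recall the algorithm of \cite{zz}, with the recursion for $P_t$
rewritten by the matrix inversion formula, and then state the two theorems.

\begin{algo}\label{alg}
Choose any $\hat\theta_0\in\mathbb R^p$ and let $P_0=I$. For $t\ge0$, form the
regressor $\phi_t=\nabla h_t(\hat\theta_t)^\top$ and the innovation
$e_{t+1}=y_{t+1}-h_t(\hat\theta_t)$, and set
\begin{align}
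\hat\theta_{t+1}&=\Pi_{t+1}\{\hat\theta_t+\eta_tP_{t+1}\phi_te_{t+1}\},
 \label{upd}\\
P_{t+1}^{-1}&=P_t^{-1}+\eta_t^2\phi_t\phi_t^\top,\label{P}\\
\eta_t^{-1}&=\alpha_t^{-1}+2\beta\|\phi_t^\top P_{t+1}\phi_t\|.\label{gain}
\end{align}
Here $\Pi_{t+1}$ is the projection onto $\Theta$ in the norm
$\|x\|_{t+1}=(x^\top P_{t+1}^{-1}x)^{1/2}$.
\end{algo}

Equations \eqref{P}--\eqref{gain} define $\eta_t$ implicitly. A solution in
$(0,\alpha_t]$ exists by the intermediate value theorem. Any
$\mathcal F_t$-measurable choice is allowed, for instance the smallest.

\begin{theorem}[{\cite[Theorem 1]{zz}}]\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{r1}
R_T=o(T)\quad\text{a.s.}
\end{equation}
On almost every path on which $\{y_t\}$ is bounded,
\begin{equation}\label{r2}
R_T=O(\log T).
\end{equation}
\end{theorem}

\begin{remark}
Our proof of Theorem \ref{t1} uses only two properties of the adapted step
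size. One is $0<\eta_t\le\alpha_t$. The other is that, for each $K$, $\eta_t$
stays away from zero at the times when $\|y_t\|\le K$. The theorem therefore
also holds with \eqref{gain} replaced by $\eta_t=\alpha_t$. This choice
requires neither knowing $\beta$ nor solving an equation.
\end{remark}

\begin{theorem}[{\cite[Theorem 2]{zz}}]\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{r3}
\|\theta^*-\hat\theta_T\|^2
=O\left(\frac{\log T}{\lambda_{\min}\{P_{T+1}^{-1}\}}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

\section{PROOF OF MAIN RESULTS}

Time $t=0$ only adds a constant to $R_T$, so we take $t\ge1$, for which
$\hat\theta_t\in\Theta$. Put
\begin{align*}
\tilde\theta_t&=\theta^*-\hat\theta_t,&
\psi_t&=h_t(\theta^*)-h_t(\hat\theta_t),\\
V_t&=\tilde\theta_t^\top P_t^{-1}\tilde\theta_t,&
a_t&=\eta_t^2\|\phi_t^\top P_{t+1}\phi_t\|,\\
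f_t&=\eta_t\phi_t^\top\tilde\theta_t,&
d_t&=f_t^\top\psi_t,\qquad S_T=\textstyle\sum d_t.
\end{align*}
Then $e_{t+1}=\psi_t+w_{t+1}$. Since
$\nabla\ell_t(\hat\theta_t)=-\phi_t\psi_t$ and $\eta_t\le\alpha_t$, the
inequalities \eqref{loss} give
\begin{equation}\label{d}
\|f_t\|^2\le d_t,\qquad \eta_t\|\psi_t\|^2\le\beta d_t.
\end{equation}
The first lemma is the basic inequality. It uses the strong law for
martingales, which is proved as Lemma \ref{slln} in Appendix A.

\begin{lemma}\label{basic}
Almost surely,
\begin{equation}\label{key}
V_{T+1}+S_T\le\sum a_t\|e_{t+1}\|^2+C(1+S_T)^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
Projection onto the convex set $\Theta$ does not increase the distance to
$\theta^*$. Hence, by \eqref{upd} and \eqref{P},
\begin{equation}\label{step}
\begin{aligned}
V_{t+1}&\le\|\tilde\theta_t-\eta_tP_{t+1}\phi_te_{t+1}\|_{t+1}^2\\
&\le V_t+\|f_t\|^2-2f_t^\top e_{t+1}+a_t\|e_{t+1}\|^2.
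\end{aligned}
\end{equation}
By \eqref{d}, the two middle terms add up to at most
$-d_t-2f_t^\top w_{t+1}$. Now sum over $t$. Since
$\E_t|f_t^\top w_{t+1}|^2\le Cd_t$, Lemma \ref{slln}(i) with $s=2$ gives
$|\sum f_t^\top w_{t+1}|\le C(1+S_T)^{2/3}$.
\end{proof}

The second lemma records how fast the signals can grow. Fix $q\in(2,\nu)$ and
put $z_t=1+\|y_t\|$.

\begin{lemma}\label{growth}
Almost surely,
\begin{gather}
\|\phi_t\|+\|\psi_t\|\le Cz_t,\label{g1}\\
\sum\left(z_t^q+\|e_{t+1}\|^q\right)=O(T),\label{g2}\\
a_t\le1,\qquad\sum a_t=O(\log T).\label{g3}
\end{gather}
\end{lemma}

\begin{proof}
Assumption \ref{a3} gives $\|u_t\|\le Cz_t$. The continuous map $\nabla h_0$
is bounded on $\Theta$, so the Lipschitz condition gives
$\sup_\Theta\|\nabla h_t\|\le Cz_t$. With the mean value inequality, this
proves \eqref{g1}.

Apply Minkowski's inequality to $\|y_t\|_*\le\rho\|y_{t-1}\|_*+\|w_t\|_*$ to
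get
\[
(1-\rho)\Big(\sum\|y_t\|_*^q\Big)^{1/q}
\le\|y_0\|_*+\Big(\sum\|w_t\|_*^q\Big)^{1/q}.
\]
Lemma \ref{slln}(ii) with unit weights gives $\sum\|w_{t+1}\|^q=O(T)$. As the
two norms are equivalent and $\|e_{t+1}\|\le Cz_t+\|w_{t+1}\|$, we obtain
\eqref{g2}.

Finally, the matrix
\[
A_t=\eta_t^2P_{t+1}^{1/2}\phi_t\phi_t^\top P_{t+1}^{1/2}
   =I-P_{t+1}^{1/2}P_t^{-1}P_{t+1}^{1/2}
\]
has its eigenvalues in $[0,1)$, and the largest is $a_t$. Thus
$\det P_{t+1}/\det P_t=\det(I-A_t)\le\exp(-a_t)$, and
$\sum a_t\le\log\det P_{T+1}^{-1}$. Since $\eta_t\le\alpha(D)$, we have
$\|P_{T+1}^{-1}\|\le C+C\sum z_t^2=O(T)$, which proves \eqref{g3}.
\end{proof}

\medskip
\noindent{\it Proof of Theorem \ref{t1}:}
Let $\bar e_T=\max_{1\le t\le T}\|e_{t+1}\|$. By \eqref{key} and \eqref{g3},
\begin{equation}\label{S}
S_T=O(1+\bar e_T^{\,2}\log T).
\end{equation}
Fix $K\ge1$. By \eqref{gain}, \eqref{g1} and $P_{t+1}\le I$, there is
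$\delta_K>0$ such that $\eta_t\ge\delta_K$ whenever $z_t\le K$. Use \eqref{d}
at these times and \eqref{g1} at the others:
\begin{equation}\label{split}
R_T\le C+\frac{\beta}{\delta_K}S_T+C\sum z_t^2\,\mathbf 1\{z_t>K\},
\end{equation}
where $C$ does not depend on $K$.

By \eqref{g2}, $\bar e_T^{\,2}=O(T^{2/q})$, so $S_T=o(T)$. The last sum in
\eqref{split} is at most $K^{2-q}\sum z_t^q$. Hence
$\limsup_T R_T/T\le CK^{2-q}$, and letting $K\to\infty$ proves \eqref{r1}.

If $\{y_t\}$ is bounded, then so is $e_{t+1}=y_{t+1}-h_t(\theta^*)+\psi_t$, by
Assumption \ref{a3} and \eqref{g1}. Now \eqref{S} gives $S_T=O(\log T)$, and
\eqref{split} with $K=\sup_tz_t$ proves \eqref{r2}. \hfill$\blacksquare$

\medskip
\noindent{\it Proof of Theorem \ref{t2}:}
Equation \eqref{gain} gives $2\beta a_t\le\eta_t$, so
$a_t\|\psi_t\|^2\le d_t/2$ by \eqref{d}. Since
$\|e_{t+1}\|^2\le\frac32\|\psi_t\|^2+3\|w_{t+1}\|^2$,
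\[
\sum a_t\|e_{t+1}\|^2\le\tfrac34S_T+3\sum a_t\|w_{t+1}\|^2.
\]
The last sum is $O(\log T)$ by Lemma \ref{slln}(ii) and \eqref{g3}. Therefore
\eqref{key} yields $V_{T+1}+S_T=O(\log T)$. It remains to note that, by
\eqref{P} and \eqref{d},
\[
\lambda_{\min}\{P_{T+1}^{-1}\}\|\tilde\theta_T\|^2
\le V_T+\|f_T\|^2\le V_T+S_T.
\]
This proves \eqref{r3}. \hfill$\blacksquare$

\section{CONCLUSIONS}

The regret theorem of \cite{zz} follows from a pathwise Newton inequality, the
strong law for martingales and a truncation of the state. The implicit step
size and a sharp treatment of the squared noise enter only in the bound on the
parameter error. The proof gives no rate in \eqref{r1}, because $\alpha$ may
decay arbitrarily fast. Finding the best rate for a given $\alpha$ and given
noise tails is a natural next question.

\section*{APPENDIX}

\subsection*{A. The strong law for martingales}

The following is a form of Chow's strong law \cite{chow}. We include a proof,
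based on the moment inequality of von Bahr and Esseen \cite{vbe}.

\begin{lemma}\label{slln}
(i) Let $1<s\le2$ and $\gamma>1/s$. Let $X_{t+1}$ be real and
$\mathcal F_{t+1}$-measurable, with $b_t=\E_t|X_{t+1}|^s<\infty$ and
$\E_tX_{t+1}=0$. Put $B_T=1+\sum b_t$. Then $\sum X_{t+1}=O(B_T^\gamma)$ a.s.

(ii) Let Assumption \ref{a2} hold, let $2\le r<\nu$, and let $c_t\in[0,1]$ be
$\mathcal F_t$-measurable. Then $\sum c_t\|w_{t+1}\|^r=O(1+\sum c_t)$ a.s.
\end{lemma}

\begin{proof}
(i) The terms of $Z_T=\sum X_{t+1}/B_t^\gamma$ have $s$th absolute moment at
most one, so $Z_T$ is a martingale in $L^s$. The derivative of $|x|^s$ is
$(s-1)$-H\"older with constant $2s$, whence
\[
|x+v|^s\le|x|^s+s\,\mathrm{sgn}(x)|x|^{s-1}v+2|v|^s.
\]
Apply this to each step of $Z_T$. The linear terms have mean zero, so
\[
\E|Z_T|^s\le2\,\E\sum\frac{b_t}{B_t^{s\gamma}}
\le2\int_1^\infty\frac{dx}{x^{s\gamma}}<\infty.
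\]
By the martingale convergence theorem, $Z_T$ converges a.s. Summation by parts
gives $|\sum X_{t+1}|\le2B_T^\gamma\sup_t|Z_t|$.

(ii) Apply (i) with $\gamma=1$, $s=\min\{2,\nu/r\}$ and
$X_{t+1}=c_t(\|w_{t+1}\|^r-\E_t\|w_{t+1}\|^r)$. Both $b_t$ and
$c_t\E_t\|w_{t+1}\|^r$ are at most $Cc_t$.
\end{proof}

\subsection*{B. The normalization of the loss}

This part justifies Remark \ref{conv} and is not used in the proofs above.
Suppose that \eqref{loss} holds only with $2\ell_t$ in place of $\ell_t$.

\emph{The bound \eqref{r1} still holds.} Lemma \ref{growth} and \eqref{step}
are unchanged, while \eqref{d} holds with $2d_t$ in place of $d_t$. By the
Cauchy--Schwarz inequality, $\eta_t\|\psi_t\|\le2\beta\|f_t\|$. The truncation
used in \eqref{split} thus reduces \eqref{r1} to $\sum\|f_t\|^2=o(T)$.

Since $\|f_t\|\le Cz_t$, this sum is $O(T)$ and its terms are $O(T^{2/q})$.
The two middle terms of \eqref{step} now add up to at most
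$-2f_t^\top w_{t+1}$. Summing as in Lemma \ref{basic}, we get
\[
\max_{1\le t\le T}\left(V_t+\|f_t\|^2\right)=O(T^{2/3}+T^{2/q}\log T).
\]
Also $\|f_t\|^2\le a_t\|\tilde\theta_t\|_{t+1}^2=a_t(V_t+\|f_t\|^2)$. Together
with \eqref{g3}, this gives $\sum\|f_t\|^2=o(T)$.

\emph{The bounds \eqref{r2} and \eqref{r3} can fail.} Take $n=p=D=1$,
$h(\theta,y,u)=\theta$, $\theta^*=\hat\theta_0=0$, $u_t=0$, and let the $w_t$
be independent uniform signs. The output is bounded, and the weakened
assumption holds with $\alpha\equiv2$ and $\beta=1$.

Here $\eta_t^{-1}=\frac12+2P_{t+1}$ is deterministic. We obtain successively
$\eta_t\ge\frac25$, $P_t=O(1/t)$, $\eta_t=2+O(1/t)$ and
$P_t^{-1}=4t+O(\log t)$. Therefore
\[
g_t:=\eta_tP_{t+1}=\frac1{2t}+O\Big(\frac{\log t}{t^2}\Big),
\qquad 0<g_t<\tfrac12.
\]
The projection is never active, and
$\hat\theta_{t+1}=(1-g_t)\hat\theta_t+g_tw_{t+1}$. Thus
$\hat\theta_t=\kappa_tM_t$, where
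\[
\kappa_t=\prod_{i<t}(1-g_i)\asymp t^{-1/2},\qquad
M_t=\sum_{i<t}\frac{g_i}{\kappa_{i+1}}w_{i+1}.
\]
The terms of $M_t$ are independent and uniformly bounded, and
$\E M_t^2\asymp\log t$. By Kolmogorov's law of the iterated logarithm,
$M_t^2/\log t$ is a.s.\ unbounded. Hence \eqref{r3} fails.

Moreover, $\E R_T=\sum_{t<T}\E\hat\theta_t^2\asymp\log^2T$. As a weighted sum
of independent signs, $\hat\theta_t$ satisfies
$\E\hat\theta_t^4\le3(\E\hat\theta_t^2)^2$, so $\E R_T^2\le3(\E R_T)^2$ by
Minkowski's inequality. The Paley--Zygmund inequality gives
$\mathbb P(R_T\ge\frac12\E R_T)\ge\frac1{12}$ for each $T\ge2$. With
probability at least $\frac1{12}$, this event occurs for infinitely many $T$,
and then \eqref{r2} fails.

\begin{thebibliography}{99}

\bibitem{zz} L. Zhang and S. Zhang, Online learning for nonlinear dynamical
systems without the i.i.d. condition. arXiv:2504.02995, 2025.

\bibitem{lw} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic
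regression models with applications to identification and control of dynamic
systems. \emph{Ann. Statist.}, vol. 10, pp. 154--166, 1982.

\bibitem{guo} L. Guo, Convergence and logarithm laws of self-tuning
regulators. \emph{Automatica}, vol. 31, pp. 435--450, 1995.

\bibitem{lz} T. L. Lai and G. Zhu, Adaptive prediction in non-linear
autoregressive models and control systems. \emph{Statistica Sinica}, vol. 1,
pp. 309--334, 1991.

\bibitem{liu} Y. Liu, X. Zheng, Z. Liu and L. Guo, Gradient-based adaptive
prediction and control for nonlinear dynamical systems. arXiv:2602.11899,
2026.

\bibitem{zwz} L. Zhang, B. Wahlberg and S. Zhang, Stochastic adaptive control
for systems with nonlinear parameterization: Almost sure stability and
tracking. arXiv:2604.06980, 2026.

\bibitem{li} H. Li, Adaptive control for general nonlinear stochastic systems.
arXiv:2610.35182, 2026.

\bibitem{cg} H. F. Chen and L. Guo, \emph{Identification and Stochastic
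Adaptive Control}. Boston: Birkh\"auser, 1991.

\bibitem{aw} K. S. Azoury and M. K. Warmuth, Relative loss bounds for on-line
density estimation with the exponential family of distributions.
\emph{Machine Learning}, vol. 43, pp. 211--246, 2001.

\bibitem{hak} E. Hazan, A. Agarwal and S. Kale, Logarithmic regret algorithms
for online convex optimization. \emph{Machine Learning}, vol. 69,
pp. 169--192, 2007.

\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari,
Online-to-confidence-set conversions and application to sparse stochastic
bandits. In \emph{Proc. AISTATS}, 2012.

\bibitem{jun} K.-S. Jun, A. Bhargava, R. Nowak and R. Willett, Scalable
generalized linear bandits: Online computation and hashing. arXiv:1706.00136,
2017.

\bibitem{ghai} U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang, No-regret
prediction in marginally stable systems. In \emph{Proc. COLT}, 2020.

\bibitem{bts} N. M. Boffi, S. Tu and J.-J. E. Slotine, Regret bounds for
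adaptive nonlinear control. arXiv:2011.13101, 2020.

\bibitem{chow} Y. S. Chow, Local convergence of martingales and the law of
large numbers. \emph{Ann. Math. Statist.}, vol. 36, pp. 552--558, 1965.

\bibitem{vbe} B. von Bahr and C.-G. Esseen, Inequalities for the $r$th
absolute moment of a sum of random variables, $1\le r\le2$.
\emph{Ann. Math. Statist.}, vol. 36, pp. 299--303, 1965.

\end{thebibliography}

\end{document}
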